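# Short Multipliers in Matrix Sum-of-Squares Relaxations and Immersions of Projective Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the matrix sum-of-squares relaxations of Scherer and Hol for robust semi-definite programs, and ask how small the rank of the multiplier's Gram matrix can be kept if its degree is free. Let the robust constraint have dimension $p$. Let the uncertainty set be described by polynomial matrix inequalities of dimension at most $q$ that satisfy a regularity condition at infinity, as does every description with a ball constraint. We prove that the least rank which suffices for all such data is a topological invariant $\kappa(p,q)\le p+q-1$. For $p=q\notin\{1,2,4,8\}$ it is exactly one more than the immersion dimension of the projective space $\mathbb{RP}^{q-1}$. We also identify it for $p\ge 2q-2$ and for $\min\{p,q\}\le 8$. Below this rank the relaxations can be infeasible in every degree, although a constant multiplier of full rank is exact. For Hermitian data in $m$ real parameters with a ball constraint, the optimal rank is $p+\min\{q-1,\lfloor (m-1)/2\rfloor\}$. Under Putinar's constraint qualification alone, the required rank is not bounded by any function of $p$ and $q$.

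## 1. Introduction

Many questions of robust stability and performance ask for a design parameter that satisfies a linear matrix inequality (LMI) for all values of an uncertainty. Polynomial dependence on the uncertainty leads to the program

$$\begin{array}{ll}\text{infimize} & c^Ty\\ \text{subject to} & F(x,y)\succ0\ \text{ for all } x\in\mathcal G:=\{x\in\mathbb R^m:\ G(x)\preceq 0\},\end{array}\tag{1}$$

whose value we denote by $v_{\rm opt}$. The symmetric matrices $F$ and $G$ are polynomial in $x$, and $F$ is affine in $y$ and has dimension $p$. Scherer and Hol [24] replace the constraint in (1) by the sum-of-squares (SOS) condition

$$\epsilon>0,\qquad S(x)\ \text{ and }\ F(x,y)+(S(x),G(x))_p-\epsilon I_p\ \text{ are SOS}.\tag{2}$$

They prove that this preserves the value under a matrix form of Putinar's constraint qualification [22]:

$$\rho^2-\|x\|^2+\operatorname{tr}(\Psi(x)G(x))\ \text{ is SOS for some }\rho\text{ and some SOS matrix }\Psi.\tag{3}$$

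If $G$ has dimension $q$, the multiplier $S$ has dimension $pq$, and its Gram matrix in a basis of $n_u$ monomials has dimension $pqn_u$. It is responsible for the bi-quadratic size of the relaxations in [24]. How much of this large matrix is really needed? Its rank is the number of terms in the decomposition $(S,G)_p=\sum_iV_i^TGV_i$. It is also the width that must be fixed in advance in a low-rank factorization method [8]. We look for the least rank with which (2) still attains $v_{\rm opt}$ in the limit of large degrees.

Quantitative work on such relaxations has concentrated on degrees [6,14] and on finite convergence [15]. The proof in [24] scalarizes $G$ along a number of directions that is obtained by compactness, and it gives no bound on the rank. The general rank bounds of Barvinok and Pataki [3,21] grow with the degree. So does the worst-case number of squares in an SOS polynomial in two or more variables [23], whereas degree-independent bounds are available for matrices in one variable [5]. Closest to our question are the penalty constructions in [16,25]. A multiplier $(I+\delta G)^{2k}$ has $q$ terms, which leads to $pq$ terms in (2), apart from those that are spent on (3). We are not aware of earlier work that determines the optimal rank.

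The answer turns out to be topological. Under a regularity condition at infinity, which can be enforced by appending a ball constraint, $p+q-1$ terms always suffice. The exact number is governed by vector bundles over projective space. For $p=q\notin\{1,2,4,8\}$, determining it is equivalent to the classical immersion problem for $\mathbb{RP}^{q-1}$. For example, it equals $4$ for $3\times3$ data, $8$ for $5\times5$ data and $23$ for $16\times16$ data. The immersion problem has made a similar appearance in robot motion planning [10].

Section 2 contains the main statements. In Section 3 we characterize the existence of short multipliers for an arbitrary compact uncertainty set. Sections 4 and 5 prove the main results. Section 6 treats the dependence on $m$ and settles the Hermitian case with a ball constraint. Section 7 is devoted to LMI regions and to other descriptions that are not regular at infinity.

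## 2. The length of a multiplier

### 2.1. Certificates and frames

A polynomial matrix $S$ is SOS if $S=T^TT$ for a polynomial matrix $T$. The least possible number of rows of $T$ is the *length* of $S$. It equals the least rank of a positive semi-definite Gram matrix of $S$.

Throughout, an *$r$-tuple* $V=(V_1,\dots,V_r)$ consists of matrices with $p$ columns. For symmetric $Q$ and any matrix $M$ of compatible size we write

$$Q[V]:=\sum_{i=1}^rV_i^TQV_i,\qquad MV:=(MV_1,\dots,MV_r).$$

The matrix $(S,G)_p$ has the entries $\operatorname{tr}(S_{jk}G)$, where $S$ is partitioned into $p^2$ blocks $S_{jk}$. If $S=T^TT$, cut the $i$-th row of $T$ into $p$ pieces and use them as the columns of $V_i$. Then $(S,G)_p=G[V]$.

We therefore say that a symmetric polynomial matrix $H$ of dimension $p$ has a *certificate of length $r$* if

$$H+G[V]-\epsilon I_p\ \text{ is SOS for some }\epsilon>0\text{ and some polynomial $r$-tuple }V.\tag{4}$$

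Zero terms are allowed, and no degree is restricted. Let $u_r$ be the infimum of $c^Ty$ over all $y$ for which $F(\cdot,y)$ has a certificate of length $r$. Clearly $u_r\ge v_{\rm opt}$.

If $Q=\operatorname{diag}(Q_1,\dots,Q_k)$ and $V$ is obtained by stacking $r$-tuples $V^1,\dots,V^k$ termwise, then

$$Q[V]=Q_1[V^1]+\dots+Q_k[V^k].\tag{5}$$

Stacking does not increase $r$. For this reason, $q$ will from now on be an upper bound on the dimensions of the diagonal blocks of $G$. The number of blocks is arbitrary.

At a point where $H\preceq0$, condition (4) forces $G[V]\succ0$. This motivates the following notion. An *$r$-frame for $G$ on a set $K$* is a continuous $r$-tuple $V$ with $G[V]\succ0$ on $K$. With $\mathcal S^q$ denoting the symmetric $q\times q$ matrices, put

$$\mathcal D_q:=\{X\in\mathcal S^q:\ X\succeq0,\ \operatorname{tr}X=1\}.$$

We define $\kappa(p,q)$ as the least $r$ for which there is a continuous $r$-tuple $V$ with

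$$X[V(X)]\succ0\quad\text{for all }X\in\mathcal D_q.\tag{6}$$

### 2.2. The main result

We call $G$ *regular at infinity* if its blocks can be grouped as $G=\operatorname{diag}(G',G'')$, with $G''$ possibly absent, such that $G'$ has even degree $2e$ and its homogeneous part $G'_\infty$ of degree $2e$ has a positive eigenvalue at every $u\ne0$.

**Theorem 1.** *Let $G$ be regular at infinity, with blocks of dimension at most $q$. Then every symmetric polynomial matrix of dimension $p$ which is positive definite on $\mathcal G$ has a certificate of length $\kappa(p,q)$. Hence $u_r=v_{\rm opt}$ for all $r\ge\kappa(p,q)$.*

*Conversely, for all $p,q$ there is a program (1) of this kind, with finite value, for which a constant multiplier in (2) gives $v_{\rm opt}$, while $u_r=+\infty$ for all $r<\kappa(p,q)$.*

*Remark 1.* Regularity holds whenever $\|x\|^2-\rho^2$ is one of the blocks. For compact $\mathcal G$ such a block can be appended without changing $\mathcal G$ or $q$, as in [24, Remark 1]. Regularity also holds for the norm bounds $\Delta_j(x)^T\Delta_j(x)-I\preceq0$ of robust control, if $x\mapsto(\Delta_j(x))_j$ is linear and injective. Section 7 shows that it cannot be replaced by (3).

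### 2.3. The value of the optimal length

We compare $\kappa$ with three classical numbers [26, Chapter 12].

- The Hopf–Stiefel number $p\circ q$ is the least $r$ with $(a+b)^r=0$ in $\mathbb F_2[a,b]/(a^p,b^q)$.
- $\gamma(p,q)$ is the least $r$ such that the sum of $r$ copies of the tautological line bundle over $\mathbb{RP}^{q-1}$ has $p$ pointwise independent sections. Its computation is the generalized vector field problem.
- $\beta(p,q)$ is the least $r$ that admits a bilinear map $f:\mathbb R^q\times\mathbb R^p\to\mathbb R^r$ with $f(\xi,\eta)\neq0$ for all nonzero $\xi,\eta$.

**Theorem 2.** *For all $p,q\ge1$ the following statements hold.*

*(a) $p\circ q\le\gamma(p,q)\le\kappa(p,q)\le\beta(p,q)\le p+q-1$.*

*(b) $\kappa(p,q)\le\max\{\gamma(p,q),\,q-1+\lceil p/2\rceil\}$. In particular, $\kappa(p,q)=\gamma(p,q)$ for $p\ge2q-2$.*

*(c) If $\min\{p,q\}\le8$, then $\kappa(p,q)=p\circ q$.*

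*(d) If $q\notin\{1,2,4,8\}$, then*

$$\kappa(q,q)=1+\min\{s:\ \mathbb{RP}^{q-1}\text{ can be immersed in }\mathbb R^s\}.$$

*In the four remaining cases $\kappa(q,q)=q$.*

The known immersion dimensions, as tabulated in [10], give the following values.

| $q$ | 1 | 2 | 3, 4 | 5–8 | 9, 10 | 11, 12 | 13 | 14–16 |
|---|---|---|---|---|---|---|---|---|
| $\kappa(q,q)$ | 1 | 2 | 4 | 8 | 16 | 17 | 19 | 23 |

**Table 1.** Optimal length for $p=q$.

*Remark 2.* If $\binom{p+q-2}{p-1}$ is odd, then $p\circ q=p+q-1$, and all numbers in (a) coincide. In particular $\kappa(p,1)=p$ and $\kappa(1,q)=q$.

## 3. Short certificates on compact sets

The goal of this section is a criterion that requires neither regularity nor (3). It shows that algebra matters only near infinity.

**Theorem 3.** *Let $\mathcal G$ be compact, and fix $p$ and $r$. The following statements are equivalent.*

*(i) Every symmetric polynomial matrix of dimension $p$ which is positive definite on $\mathcal G$ has a certificate of length $r$.*

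*(ii) For every bounded open set $\mathcal N\supset\mathcal G$ there is an $r$-frame for $G$ on $\mathbb R^m\setminus\mathcal N$ which agrees with a polynomial tuple outside some ball.*

We abbreviate $t:=\|x\|^2$ and write $A\ge_\Sigma B$ if $A-B$ is SOS. This relation is preserved under multiplication by scalar SOS polynomials. Four elementary facts are collected in Lemma 3 in the appendix.

### 3.1. From pointwise positivity to sums of squares

Multiplying $G[V]$ by a sum of several squares would increase the number of terms. The next lemma shows that a single square is enough.

**Lemma 1.** *Let $H,P$ be symmetric polynomial matrices with $H+P\succ0$ on $\mathbb R^m$ and $P\succ0$ outside some ball. Then $H+w^2P\ge_\Sigma\epsilon I$ for some scalar polynomial $w$ and some $\epsilon>0$.*

The first step of the proof is a form of the matrix Krivine–Stengle theorem, cf. [9]. The second plays the role of Wörmann's argument [4]. The third uses high-degree perturbations in the spirit of [19,25].

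*Proof. Step 1.* Choose $R\ge2$ such that $P\succ0$ wherever $g:=t-R\ge0$. By Lemma 3(c), $P':=t^{2k}P-I$ is positive definite on this set for some $k$. Symmetric Gaussian elimination gives

$$P'=\sum_{j=1}^p\frac{v_jv_j^T}{f_j},$$

where the $v_j$ are polynomial vectors and $f_j$ is the product of the leading principal minors of orders $j-1$ and $j$. Thus $f_j>0$ on $\{g\ge0\}$.

Let $\mathcal T$ be the set of all $\sigma_0+g\sigma_1$ with scalar SOS polynomials $\sigma_0,\sigma_1$. It is closed under sums and products. The Krivine–Stengle theorem [7, Section 4.4] provides $s_j,\tau_j\in\mathcal T$ with $s_jf_j=1+\tau_j$. For $b:=\prod_j(1+\tau_j)$ we obtain $b^2/f_j\in\mathcal T$ and $b^2-1\in\mathcal T$. Hence there are SOS matrices $S_0,S_1$ with

$$b^2t^{2k}P=b^2I+b^2P'=I+S_0+gS_1.$$

*Step 2.* By Lemma 3(b), $\Lambda(t)I\ge_\Sigma S_1$ for some univariate polynomial $\Lambda$. Choose an even $\nu>\max\{\deg\Lambda,1\}$ and then $C>0$ with $z^\nu(z-R)+C\ge0$ for $z\ge0$. With $a:=bt^{k+\nu/2}$ and sufficiently large $\rho$, Lemma 3(a) yields

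$$a^2P\ \ge_\Sigma\ t^\nu I-CS_1\ \ge_\Sigma\ (t^\nu-C\Lambda(t))I\ \ge_\Sigma\ (t-\rho^2)I.$$

After rescaling $x$ and $a$ we may therefore assume

$$a^2P\ge_\Sigma(t-1)I.\tag{7}$$

*Step 3.* The representation theorem [24, Theorem 2] for the unit ball gives $\epsilon>0$ and an SOS matrix $S_2$ with

$$H+P\ge_\Sigma3\epsilon I+(1-t)S_2.$$

Choose a univariate $\Gamma$ with $\Gamma(t)I\ge_\Sigma S_2$ and $\Gamma(t)\ge_\Sigma a^2$. Then fix an integer $l\ge 1$ so large that

$$\psi(z):=2\epsilon-(1+z^l)\Gamma(z)/l>0\quad\text{on }[0,1].$$

For $z\ge0$ and $N\ge l$ we have $1-z\ge-z^l/l$ and $z^{2N}(z-1)\ge-1/l$.

Put $w:=1+t^Na^2$, so that $w^2P=P+(2t^N+t^{2N}a^2)a^2P$. By (7) and Lemma 3(a),

$$\begin{aligned}H+w^2P-\epsilon I\ &\ge_\Sigma\ 2\epsilon I+(1-t)S_2+(2t^N+t^{2N}a^2)(t-1)I\\ &\ge_\Sigma\ 2\epsilon I-\frac{t^l}{l}S_2-\frac{a^2}{l}I+2t^N(t-1)I\\ &\ge_\Sigma\ \big(\psi(t)+2t^N(t-1)\big)I.\end{aligned}$$

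For large $N$, Lemma 3(d) shows that $\psi(z)+2z^N(z-1)>0$ for all $z\ge0$. The last matrix is then SOS. ∎

### 3.2. Completion of the proof of Theorem 3

Suppose (i) holds, and scale $x$ such that $\mathcal N$ lies in the unit ball $B$. By the Weierstrass theorem, some polynomial $h_0$ is positive on $\mathcal G$ and negative on $B\setminus\mathcal N$. By Lemma 3(d), $h:=h_0-t^N(t-1)$ is negative on $\mathbb R^m\setminus\mathcal N$ for large $N$, and it remains positive on $\mathcal G$. The tuple in a certificate of $hI_p$ is a polynomial frame on $\mathbb R^m\setminus\mathcal N$. This proves (ii).

Now suppose (ii) holds and $H\succ0$ on $\mathcal G$. Choose $\mathcal N$ with $H\succ0$ on its closure $\overline{\mathcal N}$, and let $W$ be the corresponding frame. After scaling $x$, we have $\overline{\mathcal N}\subset\{t<1/2\}$, and $W$ equals a polynomial tuple $W^\infty$ for $t\ge1/2$.

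Take a continuous $\chi\ge0$ which vanishes exactly on $\overline{\mathcal N}$ and equals one for $t\ge1/2$. Put $U:=\mu\chi W$, extended by zero to $\mathcal N$. The open sets on which $H+G[U]\succ0$ increase with $\mu>0$ and cover $\mathbb R^m$. We can thus fix $\mu$ such that

$$H+G[U]\succ0\ \text{ for }t\le2,\qquad G[U]\succ0\ \text{ for }1/2\le t\le2.\tag{8}$$

By compactness, there is $\delta>0$ such that (8) survives all pointwise perturbations of $U$ of norm at most $\delta$. Choose a polynomial tuple $U'$ with $\|U'-U\|\le\delta/2$ for $t\le2$, and define

$$V:=U'+\mu t^NW^\infty.$$

We claim that $P:=G[V]$ satisfies the hypotheses of Lemma 1 for large $N$.

- For $t\le1/2$ we have $\|V-U\|\le\delta$ if $N$ is large. Hence $H+P\succ0$.
- For $1/2\le t\le2$ we have $V=(1+t^N)(U+E)$ with $E=(U'-U)/(1+t^N)$. The two inequalities in (8) give $H+P\succeq H+G[U+E]\succ0$.
- For $t\ge2$ write $P=t^{2N}\mu^2G[W^\infty]+t^NM_1+M_2$, with polynomial matrices $M_1,M_2$ independent of $N$. By Lemma 3(c), there is $k$ with $\mu^2G[W^\infty]\succeq t^{-k}I$ and $\|M_1\|,\|M_2\|,\|H\|\le t^k$ in this region. Both $P$ and $H+P$ then dominate $(t^{2N-k}-3t^{N+k})I$, which is positive definite for $N\ge2k+2$.

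Since $w^2P=G[wV]$, Lemma 1 delivers a certificate of length $r$. ∎

### 3.3. Descriptions with a ball constraint

In the presence of a ball constraint, the criterion is purely topological, even for an individual matrix $H$.

**Corollary 1.** *Let $G=\operatorname{diag}(\tilde G,\|x\|^2-\rho^2)$ with $\rho>0$, and let $r\ge p$. Then $H$ has a certificate of length $r$ if and only if some continuous $r$-tuple $V$ satisfies $H+\tilde G[V]\succ0$ for $\|x\|\le\rho$.*

*Proof.* Necessity follows by evaluating (4) on the ball. For sufficiency, assume $\rho=1$ and take $V$ polynomial by approximation. Append to $V_i$ the row $t^Ne_i^T$ if $i\le p$, and a zero row otherwise. The resulting tuple $\hat V$ satisfies

$$P:=G[\hat V]=\tilde G[V]+t^{2N}(t-1)I.$$

For large $N$ we have $P\succ0$ outside a ball, and $H+P\succ0$ everywhere by Lemma 3(d). It remains to apply Lemma 1. ∎

## 4. Proof of Theorem 1

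Let $r=\kappa(p,q)$ and let $V$ satisfy (6). Denote by $X_+$ the positive part of $X\in\mathcal S^q$, and define

$$\Theta(X):=X_+V(X_+/\operatorname{tr}X_+)\ \text{ if }X_+\neq0,\qquad\Theta(X):=0\ \text{ otherwise}.$$

This map is continuous because $V$ is bounded. Since $X_+XX_+=X_+^3$ is positive semi-definite with the same kernel as $X_+$, we have

$$X[\Theta(X)]\succ0\quad\text{unless }X\preceq0.\tag{9}$$

For smaller matrices we define $\Theta$ by padding with zeros and dropping the resulting zero rows. For block-diagonal matrices we define it by stacking. In view of (5), property (9) is retained.

Put $Q(x):=G'(x)/(1+t)^e$. Then $Q(x)-G'_\infty(x/\|x\|)\to0$ as $\|x\|\to\infty$. In particular, $\mathcal G$ is compact.

The map $u\mapsto\Theta(G'_\infty(u))$ on the unit sphere is even. It is therefore a uniform limit of even polynomial tuples, and these can be made homogeneous by inserting powers of $t$. Let $W^\infty$ be such an approximation, of degree $2N$. By regularity and (9), $G'_\infty[\Theta(G'_\infty)]$ is uniformly positive definite on the sphere. For a sufficiently close approximation there is hence $R\ge1$ with the following property: if $\|x\|\ge R$, then $Q(x)[W]\succ0$ for every convex combination $W$ of $\Theta(Q(x))$ and $t^{-N}W^\infty(x)$.

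Let $\chi:\mathbb R^m\to[0,1]$ be continuous, equal to one for $\|x\|\le R$ and to zero for $\|x\|\ge2R$. Stack the tuples

$$W':=\chi\,\Theta(Q)+(1-\chi)\,t^{-N}W^\infty\qquad\text{and}\qquad W'':=\chi\,\Theta(G'').$$

Both $G'[W']$ and $G''[W'']$ are positive semi-definite, and at each point outside $\mathcal G$ at least one of them is positive definite. We have thus constructed an $r$-frame on $\mathbb R^m\setminus\mathcal G$. After multiplication by $\max\{1,t^N\}$ it is polynomial for $\|x\|\ge2R$. Theorem 3 proves the first assertion.

For the converse, let $x$ consist of the entries of $X\in\mathcal S^q$ and consider

$$\text{infimize } y\quad\text{subject to}\quad(y-\operatorname{tr}X)I_p\succ0\ \text{ for all }X\text{ with }G(X):=X^2-I\preceq0.\tag{10}$$

Here $G$ is regular at infinity and $v_{\rm opt}=q$. The constant multiplier $S=\frac12I_{pq}$ gives this value, because

$$q-\operatorname{tr}X+\tfrac12\operatorname{tr}G(X)=\tfrac12\operatorname{tr}\big((X-I)^2\big).$$

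Suppose that some $y$ admits a certificate of length $r$, with tuple $V$. Choose $s>\max\{y,0\}$ and evaluate (4) at $X=sY$ for $Y\in\mathcal D_q$. There $y-\operatorname{tr}X<0$ and $G(X)\preceq s^2Y$. Consequently

$$s^2\,Y[V(sY)]\succeq G(sY)[V(sY)]\succ0.$$

Thus $Y\mapsto V(sY)$ satisfies (6), and $r\ge\kappa(p,q)$. ∎

*Remark 3.* For fixed $y>q$, this argument only uses strict inequalities on the compact set $s\mathcal D_q$. The obstruction therefore persists under small perturbations of the data, and after appending a ball that contains this set.

## 5. Frames and line bundles

### 5.1. Extension of frames

The essential obstruction to a frame is located where there is only one positive eigenvalue. We make this precise by a general position argument, in a range of dimensions that resembles the metastable range of immersion theory [12].

For use in Section 6 we admit $\mathbb F=\mathbb R$ and $\mathbb F=\mathbb C$, and we put $d:=\dim_{\mathbb R}\mathbb F$. In the complex case, symmetric means Hermitian and transposes are conjugate transposes.

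Let $K$ be a compact semi-algebraic set, and let $Q$ be a symmetric polynomial matrix which is nowhere negative semi-definite on $K$. Denote by $K_k$ the subset on which $Q$ has exactly $k$ positive eigenvalues. The set $K_1$ is compact, and the ranges of $Q_+$ form a line bundle $\mathcal L$ over it. We write $r\mathcal L$ for the sum of $r$ copies.

**Lemma 2.** *If $Q$ has an $r$-frame on $K$, then $r\mathcal L$ has $p$ pointwise independent sections. The converse holds if $r\ge p$ and*

$$\dim K_k<d(kr-p+1)\quad\text{for all }k\ge2.\tag{11}$$

*Proof.* Regard a tuple $V$ as the linear map $\eta\mapsto(V_1\eta,\dots,V_r\eta)$. Since $Q\preceq Q_+$, the inequality $Q[V]\succ0$ implies that $Q_+V$ is injective. Over $K_1$, its columns are the required sections.

Conversely, $p$ independent sections form an $r$-frame on $K_1$. Approximate it by a polynomial tuple $V$. For all sufficiently small constant tuples $C$, the map $Q_+(V+C)$ is injective on $K_1$.

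Fix $x\in K_k$ with $k\ge2$. The affine map $C\mapsto Q_+(x)(V(x)+C)$ is onto the space of linear maps from $\mathbb F^p$ to $(\operatorname{range}Q_+(x))^r\cong\mathbb F^{kr}$. In this space the non-injective maps have real codimension $d(kr-p+1)$.

By (11), the semi-algebraic set of pairs $(x,C)$ with $x\in K\setminus K_1$ for which injectivity fails has smaller dimension than the space of all $C$. Its projection to this space is nowhere dense. Hence, for some small $C$, the tuple $U:=Q_+(V+C)$ is injective on all of $K$. Since $Q$ is positive definite on the range of $Q_+$, we conclude $Q[U]\succ0$. ∎

### 5.2. Proof of Theorem 2

We apply Lemma 2 with $\mathbb F=\mathbb R$, $K=\mathcal D_q$ and $Q(X)=X$. Then $K_1=\mathbb{RP}^{q-1}$, the bundle $\mathcal L$ is tautological, and

$$\dim K_k=kq-\tbinom k2-1\quad\text{for }1\le k\le q.$$

(a) Lemma 2 gives $\gamma\le\kappa$. If $r\mathcal L$ has $p$ independent sections, its Stiefel–Whitney classes vanish in degrees above $r-p$ [20]. Hence $\binom rk$ is even for $r-p<k<q$, which means $r\ge p\circ q$.

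Write a bilinear map as in the definition of $\beta$ in the form $f(\xi,\eta)=(\xi^TC_i\eta)_{i=1}^r$. For $X=\sum_j\xi_j\xi_j^T\ne0$ and $\eta\neq0$ we get

$$\eta^TX[C]\eta=\sum_j\|f(\xi_j,\eta)\|^2>0.\tag{12}$$

Thus $\kappa\le\beta$. Multiplication of univariate polynomials with $q$ and $p$ coefficients shows $\beta\le p+q-1$.

(b) Let $r$ be the stated maximum. Then $r\mathcal L$ has $p$ independent sections, $r\ge\max\{p,q\}$, and $2(r-q)+2\ge p$. Condition (11) reads

$$k(r-q)+\tbinom k2+1\ge p.$$

It holds for $k=2$, and the left-hand side increases with $k$. Hence $\kappa\le r$. If $p\ge2q-2$, then $\gamma\ge p\ge q-1+\lceil p/2\rceil$.

(c) For $\min\{p,q\}\le8$ and $r=p\circ q$ there is a composition formula

$$\sum_{i=1}^r(\xi^TC_i\eta)^2=\|\xi\|^2\|\eta\|^2\qquad(\xi\in\mathbb R^q,\ \eta\in\mathbb R^p),\tag{13}$$

see [26, Chapter 12]. Therefore $\beta\le p\circ q$, and (a) applies.

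(d) The cases $q\in\{1,2,4,8\}$ follow from (c). For all other $q$, Adams' theorem gives $\gamma(q,q)>q$; see [1] and [10, Lemma 9].

We recall the classical translation into immersions. Tensoring with $\mathcal L$ shows that $r\mathcal L$ has $q$ independent sections exactly if $q\mathcal L$ embeds in the trivial bundle of rank $r$. The bundle $q\mathcal L$ is the sum of the tangent bundle of $\mathbb{RP}^{q-1}$ and a trivial line bundle [20]. The condition thus says that the stable normal bundle has a representative of rank $r-q$. For $r>q$, Hirsch's theorem [13] makes this equivalent to an immersion in $\mathbb R^{r-1}$. So $s:=\gamma(q,q)-1$ is the immersion dimension.

It remains to prove $\kappa(q,q)=\gamma(q,q)$. For $q\le8$ this follows from (a) and (c). For $q\ge9$ it suffices, by (b), to check $2(s+1)\ge3q-2$.

If $q>16$, an immersion of $\mathbb{RP}^{q-1}$ in $\mathbb R^s$ requires $2s>3(q-1)$; see [2, Lemma 2.1] and [11, Proposition 3.2]. For $q=9,\dots,16$, the table in [10] gives

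$$2(s+1)=32,\ 32,\ 34,\ 34,\ 38,\ 46,\ 46,\ 46,$$

whereas $3q-2=25,\ 28,\ 31,\ 34,\ 37,\ 40,\ 43,\ 46$. ∎

## 6. The number of parameters and Hermitian data

Example (10) has $q(q+1)/2$ uncertain parameters. With few parameters, shorter multipliers can suffice.

Consider all $G=\operatorname{diag}(\tilde G,\|x\|^2-\rho^2)$ in $m$ variables, with $\rho>0$ and blocks of dimension at most $q$. Let $\kappa_m(p,q)$ be the least length that suffices for all such $G$ and all $H$ of dimension $p$ with $H\succ0$ on $\mathcal G$. Define $\kappa_m^{\mathbb C}(p,q)$ in the same way for Hermitian matrices with complex coefficients, the variables $x$ remaining real.

**Theorem 4.** *For all $m,p,q\ge1$,*

$$\gamma\big(p,\min\{q,\lfloor m/2\rfloor+1\}\big)\ \le\ \kappa_m(p,q)\ \le\ \min\{\kappa(p,q),\,p+m-1\},$$

$$\kappa_m^{\mathbb C}(p,q)=p+\min\{q-1,\lfloor(m-1)/2\rfloor\}.$$

In particular, the values in Theorem 2(d) are already attained with $2q-2$ parameters if $q\ge2$.

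*Proof.* The arguments of Section 3 carry over to Hermitian matrices once [24, Theorem 2] is available for them. That follows from the real case, because

$$A+iB=J^*\begin{pmatrix}A&-B\\B&A\end{pmatrix}J\quad\text{for}\quad J=\frac1{\sqrt2}\begin{pmatrix}I\\-iI\end{pmatrix},$$

and the real matrix in the middle is positive definite whenever $A+iB$ is.

*Upper bounds.* Let $K$ be the set of points in the ball at which $H$ is not positive definite. It is compact and semi-algebraic, and $\tilde G$ is nowhere negative semi-definite on it.

It suffices to find an $r$-frame $V$ for $\tilde G$ on $K$, with $r\ge p$. Indeed, extend $V$ continuously to the ball. Then $\tilde G[\tilde G_+V]$ is positive semi-definite on the ball and positive definite on $K$. Corollary 1 therefore applies to $\mu\tilde G_+V$ for large $\mu$.

The real bound $\kappa(p,q)$ is contained in Theorem 1. In the complex case, polynomial multiplication gives a constant $(p+q-1)$-tuple with (12). If $C$ is obtained by stacking such tuples, one for each block, then $\tilde G_+C$ is a frame on $K$.

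Next let $r$ satisfy $d(r-p+1)\ge m$. The least such $r$ is $p+m-1$ for $d=1$, and $p+\lfloor(m-1)/2\rfloor$ for $d=2$. Condition (11) holds since $\dim K_k\le m$.

The bundle $\mathcal L$ extends from $K_1$ to the open subset of $\mathbb R^m$ on which the largest eigenvalue of $\tilde G$ is positive and simple. This set has the homotopy type of a complex of dimension at most $m-1$ [27]. The manifold of independent $p$-tuples of vectors in $\mathbb F^r$ is $(d(r-p+1)-2)$-connected, hence $(m-2)$-connected. By obstruction theory, $r\mathcal L$ has $p$ independent sections. Lemma 2 provides the frame.

*Lower bounds.* Let $K\subset\mathbb R^m$ be compact. Let $\Pi$ be a continuous family of orthogonal rank-one projections of dimension at most $q$ on $K$, with range bundle $\mathcal L$. Choose a symmetric polynomial matrix $\tilde G$ with $\|\tilde G-(2\Pi-I)\|<1$ on $K$ and $\tilde G\prec0$ at one further point. Choose a ball that contains $K$ and this point.

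On $K$, the matrix $\tilde G$ has a positive eigenvalue and satisfies $\tilde G\preceq2\Pi$. Thus some polynomial $h$ is positive on $\mathcal G\neq\emptyset$ and negative on $K$. A certificate of length $r$ for $hI_p$ yields a tuple $V$ with $\Pi[V]\succ0$ on $K$. The columns of $\Pi V$ are $p$ independent sections of $r\mathcal L$.

In the real case put $j:=\min\{q-1,\lfloor m/2\rfloor\}$. By Whitney's theorem we can take $K\cong\mathbb{RP}^j$ with its tautological bundle. This gives $r\ge\gamma(p,j+1)$.

In the complex case put $j:=\min\{q-1,\lfloor(m-1)/2\rfloor\}$. Products of spheres embed as hypersurfaces, so we can take $K\cong(\mathbb{CP}^1)^j$. Multiplication of binary linear forms defines a map $K\to\mathbb{CP}^j$ of degree $j!$. Let $\mathcal L$ be the pull-back of the tautological bundle.

The first Chern class $\alpha$ of $\mathcal L$ satisfies $\alpha^j\neq0$ in rational cohomology. The existence of $p$ independent sections forces $r\ge p$ and

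$$0=c_{r-p+1}(r\mathcal L)=\binom r{r-p+1}\alpha^{r-p+1}.$$

Therefore $r-p+1>j$. ∎

## 7. Descriptions that are not regular at infinity

An affine $G$ with $\mathcal G\ne\emptyset$ is never regular at infinity. Theorem 3 still determines the optimal length for small $p$ or $q$, without any ball being appended.

**Theorem 5.** *Let $G$ be affine with blocks of dimension at most $q$, and let $\mathcal G$ be nonempty and bounded. If a composition formula (13) with $r$ terms exists, then every $H$ of dimension $p$ with $H\succ0$ on $\mathcal G$ has a certificate of length $r$. For $\min\{p,q\}\le8$, the least length that suffices for all such data is $p\circ q$. For polytopes ($q=1$) it is $p$.*

*Proof.* Since $\mathcal G$ contains no ray, the linear part of $G$ is indefinite at every $u\ne0$. By separation, its values are orthogonal to some $\Psi\succ0$, which we may take block-diagonal. After replacing $G$ by $\Psi^{1/2}G\Psi^{1/2}$, the trace of $G$ is a constant $c_0$. Moreover, $\operatorname{tr}G^2\ge\delta t$ for some $\delta>0$ and all large $\|x\|$.

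Put $A:=tI+\mu G$ with $2\mu\delta>|c_0|$. For $\|x\|\ge R$ with $R$ large, we have $A\succ0$ and

$$\operatorname{tr}(AGA)=c_0t^2+2\mu t\operatorname{tr}G^2+\mu^2\operatorname{tr}G^3>0.$$

With a cut-off function $\chi$ as in Section 4, define

$$W:=\big(\chi G_+^2+(1-\chi)A^2\big)^{1/2}.$$

Then $W$ is block-diagonal, it equals $A$ for $\|x\|\ge2R$, and $\operatorname{tr}(WGW)>0$ outside $\mathcal G$.

Let $C$ be obtained by stacking copies of the tuple in (13), truncated to the dimensions of the blocks. Then $Y[C]=\operatorname{tr}(Y)I_p$ for every symmetric $Y$ with the block structure of $G$. Hence $G[WC]=\operatorname{tr}(WGW)I_p$, and Theorem 3 applies to the frame $WC$.

For sharpness, describe the uncertainty set in (10) by $G(X)=\operatorname{diag}(X-I,-X-I)$. Since $G(sY)\preceq\operatorname{diag}(sY,0)$, the argument of Section 4 again gives $r\ge\kappa(p,q)\ge p\circ q$. ∎

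We finally show that some hypothesis beyond (3) is indispensable. Take $p=1$ and

$$G=\operatorname{diag}(g_1,g_2),\qquad g_1=t(x_1t+t-1),\qquad g_2=-x_1t+t-1.$$

The identity $1-t+\frac12(g_1+tg_2)=(t-1)^2$ establishes (3), and it shows that $H=2-t$ is positive on $\mathcal G$.

**Proposition 1.** *Every certificate of this $H$ has length greater than $m/2$.*

*Proof.* A certificate of length $r$ gives $2-t+\sigma_1g_1+\sigma_2g_2\ge0$ on $\mathbb R^m$, where $\sigma_1,\sigma_2$ are sums of $r$ squares and are not both zero. A nonzero product $\sigma_jg_j$ has odd degree at least three. Hence both products are nonzero and their leading forms cancel.

The leading forms $\sigma_j^\infty$ of the $\sigma_j$ are again sums of $r$ squares, and cancellation means $t=\sigma_2^\infty/\sigma_1^\infty$. We conclude as in [17], with two classical theorems that can be found in [18]. Choose $k$ with $r\le2^k<2r$. By Pfister's theorem, the nonzero sums of $2^k$ squares in $\mathbb R(x)$ form a multiplicative group, so $t$ is such a sum. By Cassels' theorem, $t$ is not a sum of fewer than $m$ squares in $\mathbb R(x)$. Thus $m\le2^k<2r$. ∎

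After appending the redundant block $t-1$, length one suffices by Theorem 1. So a ball constraint, which under (3) does not alter the value of (2), can reduce the required rank by an arbitrarily large factor.

## 8. Conclusions

For descriptions that are regular at infinity, the multiplier in the matrix SOS relaxations can be given rank $\kappa(p,q)\le p+q-1$ without loss in the limit, and no smaller rank works for all data. We have expressed $\kappa$ by classical invariants for $p=q$, for $p\ge2q-2$ and for $\min\{p,q\}\le8$. For Hermitian data with a ball constraint we have obtained a closed formula in $m$, $p$ and $q$.

The results concern the rank of the multiplier only. They bound neither its degree nor the length of the other SOS matrix in (2), and the rank constraint is not convex. We do not know whether $\kappa=\gamma$ holds for all $p,q$, or whether length $\kappa(p,q)$ suffices for all bounded LMI regions without a ball constraint.

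## A. An auxiliary result

**Lemma 3.** *Let $M$ be a symmetric polynomial matrix and $t=\|x\|^2$.*

*(a) If a univariate polynomial $\psi$ is nonnegative on $[0,\infty)$, then $\psi(t)$ is SOS.*

*(b) $C(1+t)^kI\ge_\Sigma M$ for all large $C$ and $k$.*

*(c) If $R\ge2$ and $M\succ0$ for $t\ge R$, then $t^kM\succ I$ on this set for all large $k$.*

*(d) If $\mathcal C\subset\mathbb R^m$ is closed and $M\succ0$ on $\mathcal C\cap\{t\le1\}$, then $M+t^N(t-1)I\succ0$ on $\mathcal C$ for all large $N$.*

*Proof.* (a) We can write $\psi(z)=\sigma_0(z)+z\sigma_1(z)$ with SOS polynomials $\sigma_0,\sigma_1$, and $t$ is SOS.

(b) Let $u$ list the monomials of degree at most $k$, with $k$ so large that $M=(u\otimes I)^TZ(u\otimes I)$ for some symmetric $Z$. Then $\|Z\|\,u^Tu\,I\ge_\Sigma M$. The multinomial theorem gives $(1+t)^k\ge_\Sigma u^Tu$. The resulting relation persists if $C$ or $k$ is increased.

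(c) The function $\|M^{-1}\|$ is continuous and semi-algebraic on a closed set. It is therefore polynomially bounded [7, Proposition 2.6.2].

(d) By compactness there is $\delta>0$ with $M\succeq\delta I$ on $\mathcal C\cap\{t\le1+\delta\}$. On this set it suffices to note that $t^N(t-1)\ge-1/(N+1)$. For $t\ge1+\delta$ we have $t^N(t-1)\ge\delta t^N>\|M\|$ if $N$ is large. ∎

## References

1. J.F. Adams. On the non-existence of elements of Hopf invariant one. *Ann. of Math.*, 72:20–104, 1960.
2. J. Adem, S. Gitler, and I.M. James. On axial maps of a certain type. *Bol. Soc. Mat. Mexicana*, 17:59–62, 1972.
3. A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13:189–202, 1995.
4. R. Berr and T. Wörmann. Positive polynomials on compact sets. *Manuscripta Math.*, 104:135–143, 2001.
5. G. Blekherman, D. Plaumann, R. Sinn, and C. Vinzant. Low-rank sum-of-squares representations on varieties of minimal degree. arXiv:1606.04387, 2016.
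6. A.T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
7. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.
8. S. Burer and R.D.C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 95:329–357, 2003.
9. J. Cimprič. Real algebraic geometry for matrices over commutative rings. *J. Algebra*, 359:89–103, 2012.
10. M. Farber, S. Tabachnikov, and S. Yuzvinsky. Topological robotics: motion planning in projective spaces. arXiv:math/0210018, 2002.
11. J. González and P. Landweber. Symmetric topological complexity of projective and lens spaces. arXiv:0809.0816, 2008.
12. A. Haefliger and M.W. Hirsch. Immersions in the stable range. *Ann. of Math.*, 75:231–241, 1962.
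13. M.W. Hirsch. Immersions of manifolds. *Trans. Amer. Math. Soc.*, 93:242–276, 1959.
14. L. Huang. On the complexity of matrix Putinar's Positivstellensatz. arXiv:2406.13980, 2024.
15. L. Huang and J. Nie. Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization. arXiv:2403.17241, 2024.
16. M. Kojima. Sums of squares relaxations of polynomial semidefinite programs. Technical report, Tokyo Institute of Technology, 2003.
17. M. Kummer. Two results on the size of spectrahedral descriptions. arXiv:1506.07699, 2015.
18. T.Y. Lam. *Introduction to Quadratic Forms over Fields*. AMS, Providence, 2005.
19. J.B. Lasserre and T. Netzer. SOS approximations of nonnegative polynomials via simple high degree perturbations. *Math. Z.*, 256:99–112, 2007.
20. J.W. Milnor and J.D. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.
21. G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23:339–358, 1998.
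22. M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.*, 42:969–984, 1993.
23. C. Scheiderer. Sum of squares length of real forms. arXiv:1603.05430, 2016.
24. C.W. Scherer and C.W.J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.*, 107:189–211, 2006.
25. M. Schweighofer. Optimization of polynomials on compact semialgebraic sets. *SIAM J. Optim.*, 15:805–825, 2005.
26. D.B. Shapiro. *Compositions of Quadratic Forms*. De Gruyter, Berlin, 2000.
27. J.H.C. Whitehead. The immersion of an open 3-manifold in Euclidean 3-space. *Proc. London Math. Soc.*, 11:81–90, 1961.
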